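# The price of safety in kernel-based safe exploration

Claude

*Autonomous unpublished manuscript*

**Abstract.** A safe learning algorithm may only experiment with parameters that it has already certified as safe. We ask what this rule costs when a Lipschitz-continuous constraint must be certified on a $d$-dimensional parameter set from noisy measurements. For small margins and high confidence, it multiplies the optimal number of experiments by a constant $p_d$ that depends only on the dimension. We prove that $p_1=2$, that $1<p_d<2$ for every $d\ge2$, and that $p_d$ tends to one exponentially fast. A test built on the Nadaraya-Watson estimator attains the optimum, so no costlier estimator can improve the leading term. The shape of the safe set does matter: growing it along a smooth front costs at least a factor of two in every dimension, while growing it in thin sheets makes safety almost free in high dimensions.

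## I. Introduction

When a controller is tuned on hardware, every experiment takes time and an unsafe one can cause damage. SafeOpt [2] therefore maintains a set of certified parameters, experiments only inside it, and enlarges it as data arrive. With CoLSafe, Baumann et al. [1] replaced the Gaussian process in this scheme by the cheaper Nadaraya-Watson estimator. They observed that the resulting algorithm explores more conservatively.

The confidence bounds in [1] have a simple structure. Each experiment deposits a kernel around its location, and the uncertainty at a parameter is determined by the sum of the deposits there. Since an experiment must lie in the safe set, part of its kernel lands on parameters that need no further evidence. This raises a question: *how much kernel mass must a safe algorithm waste?*

At a flat boundary, half of each kernel points backward, which suggests that safety doubles the number of experiments. We show that this is correct only in dimension one. In higher dimensions, an algorithm can grow thin sheets that certify themselves. Most of their kernel mass falls to the side, where the contributions of many sheets add up to certify the space between them.

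**Contributions.** In this paper, we

- reduce the optimal cost of safe exploration, over all algorithms and including the leading constant, to a deterministic covering problem with value $p_d$ (Theorem 1);
- attain this cost with a Nadaraya-Watson test, also when the margin is unknown and varies slowly (Corollary 1);
- prove that $p_1=2$, that $p_d<2$ for $d\ge2$, and that, for $d\ge 2$ and an absolute constant $C$ (Theorem 2),
$$\tfrac15(18\sqrt d)^{-d}\le p_d-1\le C\,d\,(3/4)^{d/4}.$$

**Related work.** Upper bounds on the exploration time are available for SafeOpt [2], its stagewise variant [5], and extensions of CoLSafe [3], [4]. Safety from Lipschitz continuity and bounded noise is treated in [6]. Safe best-arm identification is studied in [7], [8], where [8] finds an additive price of safety in an upper bound for linear models. To our knowledge, the optimal leading constant of safe Lipschitz exploration has not been determined in any dimension.

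The closest sharp result is by Zhao [9], who obtains the leading constant of certified Lipschitz optimization with *unrestricted* queries. The unrestricted half of our Theorem 1 is the analog of that result and serves as a baseline. In that setting, only the distribution of the experiments matters. Here, their order matters as well.

Several of our tools are known. Cone-shaped alternatives and changes of measure are standard for bandits [9]–[11], and the triangular kernel appears in sharp nonparametric testing [12]. We avoid union bounds by fixed-sequence testing, as used in [13]. Patching a random covering goes back to Rogers [14]. A related problem about ordered coverings by disks is studied in [15].

## II. Problem setting

Let the parameter set $\mathcal A\subset\mathbb R^d$ be compact and convex, with volume $|\mathcal A|>0$. Norms are Euclidean. A parameter $a$ is safe if $g(a)\ge0$, where $g:\mathcal A\to\mathbb R$ is unknown. We study the exploration task, in which the reward plays no role, under the assumptions of [1].

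**Assumption 1.** A seed $a_0\in\mathcal A$ with $g(a_0)\ge0$ is known.

**Assumption 2.** Experiment $n$ returns $y_n=g(a_n)+\omega_n$, where the $\omega_n$ are i.i.d. and $\mathbb E[e^{s\omega_n}]\le e^{s^2\sigma^2/2}$ for all $s\in\mathbb R$.

**Assumption 3.** The function $g$ is $L$-Lipschitz, and $L$ is known.

From the first $n-1$ measurements, a possibly randomized algorithm chooses $a_n\in\mathcal A$ and a set $S_n\subseteq\mathcal A$, with $a_0\in S_1\subseteq S_2\subseteq\cdots$. All choices are assumed measurable. The algorithm is *$\delta$-correct* if, whenever Assumptions 1–3 hold, $g\ge0$ on $\bigcup_nS_n$ with probability at least $1-\delta$. It is *safe* if, in addition, $a_n\in S_n$ for all $n$. This loses no generality: if experiments and certificates are jointly safe with probability $1-\delta$, we can add $a_1,\dots,a_n$ to $S_n$.

The exploration time is
$$\tau:=\min\{n\ge0: S_{n+1}=\mathcal A\}.$$
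Given a margin $\gamma>0$, consider the worst case of $\mathbb E[\tau]$ over all instances with $g\ge\gamma$. Let $N_{\rm free}$ be its infimum over $\delta$-correct algorithms, and $N_{\rm safe}$ its infimum over those that are also safe. Correctness is required whether or not $g\ge\gamma$ holds.

We write $v_d$ for the volume of the unit ball and set
$$\lambda:=\frac\gamma L,\qquad \ell:=\ln\frac1\delta,\qquad n_0:=\frac{2\sigma^2\ell}{\gamma^2},\qquad k(x):=(1-\|x\|)_+^2,$$
$$I_d:=\int_{\mathbb R^d}k=\frac{2v_d}{(d+1)(d+2)},\qquad
N_*:=\frac{n_0|\mathcal A|}{\lambda^dI_d}=\frac{(d+1)(d+2)\,\sigma^2L^d|\mathcal A|\,\ell}{v_d\,\gamma^{d+2}}.$$
Unless stated otherwise, $o(1)$ refers to $\lambda\to0$ and $\delta\to0$ at arbitrary relative speeds, with $\mathcal A$ fixed and $\gamma/\sigma$ bounded.

## III. Safe exploration algorithm

We first turn the Nadaraya-Watson estimator into a safety test. We then decide where to experiment and show that the resulting algorithm is optimal.

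### A. Nadaraya-Watson test

Fix $\eta\in(0,1)$ and $a\in\mathcal A$. With the triangular kernel $K_t:=(1-\eta-\|a-a_t\|/\lambda)_+$, define
$$\kappa_n:=\sum_{t\le n}K_t,\qquad \mu_n:=\frac1{\kappa_n}\sum_{t\le n}K_ty_t,\qquad V_n:=\sum_{t\le n}K_t^2 .$$
We say that $a$ *passes* at time $n$ if
$$Z_n:=V_n+2\kappa_n(\mu_n/\gamma-1)\ge n_0, \tag{1}$$
where $Z_n:=0$ if $\kappa_n=0$. We repeatedly use Ville's inequality: a nonnegative supermartingale starting at $1$ ever reaches a level $c$ with probability at most $1/c$.

**Lemma 1.** For any sampling rule, the following hold.

(a) If $g$ is negative somewhere within distance $\eta\lambda$ of $a$, then $a$ ever passes with probability at most $\delta$.

(b) If $g\ge\gamma$ and $b>1$, then $\mathbb P[\exists n: V_n\ge bn_0,\ Z_n<n_0]\le\delta^{(b-1)^2/(4b)}$.

*Proof.* Let $H_n:=\gamma\sigma^{-2}\sum_{t\le n}K_t\omega_t$. By Assumption 2,
$$\exp(sH_n-s^2\ell V_n/n_0) \tag{2}$$
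is a supermartingale for every $s\in\mathbb R$.

In case (a), Assumption 3 gives $g(a_t)\le\gamma(1-K_t)$ whenever $K_t>0$. Hence, $\ell Z_n/n_0\le H_n-\ell V_n/n_0$, and we apply Ville's inequality with $s=1$.

In case (b), we have $\ell Z_n/n_0\ge H_n+\ell V_n/n_0$. Take $s=-\theta$ with $\theta:=(b-1)/(2b)$. On the event in question, the exponent in (2) is at least $\ell(\theta(1-\theta)b-\theta)=\ell(b-1)^2/(4b)$. ∎

### B. Plans and schedules

Lemma 1 shows that a parameter is certified once $V_n$ slightly exceeds $n_0$. We therefore measure lengths in units of $\lambda$ and numbers of experiments in units of $n_0$.

For $R\ge5$, consider the block $Q:=[0,R]^d$ and its *core* $[1,R-1]^d$. A *plan* is a finite sequence of sites $x_i\in Q$ with weights $w_i\ge0$ such that
$$\sum_{j<i}w_jk(x_i-x_j)\ge1\quad\text{for every site }x_i\text{ in the core}, \tag{P1}$$
$$\sum_jw_jk(x-x_j)\ge1\quad\text{for every }x\text{ in the core}. \tag{P2}$$
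Plans exist: take a fine grid in lexicographic order with large weights. Let $m(R)$ be the infimum of the total weight of a plan, and define
$$p(R):=\frac{I_d\,m(R)}{R^d},\qquad p_d:=\sup_{R\ge5}p(R).$$
Integrating (P2) shows that the total weight is at least $(R-2)^d/I_d$. Thus, $p_d\ge1$.

A *schedule* is a weighted sequence in $\Omega:=\mathcal A/\lambda$ that starts at $a_0/\lambda$, satisfies (P1) at all later sites, and satisfies (P2) on all of $\Omega$. A *free schedule* only needs to satisfy (P2) on $\Omega$. Either is *$M$-bounded* if every unit ball contains at most $M$ sites, of total weight at most $M$.

**Lemma 2.** Fix $\varepsilon>0$ and $R\ge5$. For some $M$ independent of $\lambda$, a total weight of at most $(c+\varepsilon+o(1))|\Omega|/I_d$ is achieved by

(a) an $M$-bounded schedule with $c=p(R)+C_d/R$ if $d\ge2$, where $C_d$ depends only on $d$;

(b) an $M$-bounded schedule with $c=2$ if $d=1$;

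(c) an $M$-bounded free schedule with $c=1$.

*Proof.* A site of weight $4$ contributes at least $1$ to every point within distance $1/2$.

(a) Tile $\mathbb R^d$ by translates of $Q$, and keep the blocks that lie in $\Omega$ and avoid the seed. They fill a fraction $1-o(1)$ of $\Omega$. Let $\Omega'$ be $\Omega$ without the interiors of their cores. Since $d\ge2$, a segment can be rerouted along the boundaries of the cores, so $\Omega'$ is connected.

Take a maximal $1/4$-separated subset of $\Omega'$ that contains the seed. By connectedness, it can be listed, starting at the seed, so that each later point is within $1/2$ of an earlier one. Give these points weight $4$. They satisfy (P1), and they satisfy (P2) on $\Omega'$. The open balls of radius $1/8$ around them are disjoint and lie in a set of volume at most $(3d/R+o(1))|\Omega|$. Their weight is therefore at most $(C_d/R+o(1))|\Omega|/I_d$. Finally, append a copy of one nearly optimal plan in each block.

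(b) Use a grid of spacing $h\le1/2$ through the seed, ordered by distance from the seed. Give each site the weight $w:=1/\sum_{i\ge1}k(ih)$, plus an extra $4$ if it is within distance $1$ of the seed. Every other grid point then receives at least $1$ from the sites between it and the seed, including the seed. Every point off the grid receives at least as much from these sites as the next grid point outward. As $h\to0$, we have $w/h\to3=2/I_1$.

(c) Give the points of $h\mathbb Z^d\cap\Omega$ weight $(1+\varepsilon)h^d/I_d$. For small $h$, uniform convergence of Riemann sums yields (P2) at distance at least $1$ from $\partial\Omega$. The remaining layer is covered by a maximal $1/4$-separated set of $o(|\Omega|)$ sites of weight $4$.

In all three cases, the local number and weight of the sites are bounded independently of $\lambda$. ∎

### C. The algorithm

Take an $M$-bounded schedule and $\varepsilon\in(0,1/3)$, and set $\eta:=\varepsilon/(2M)$. Append a maximal $\eta$-separated subset of $\Omega$ with weights zero. Let $z_i:=\lambda x_i$ and $n_i:=\lceil(1+3\varepsilon)n_0w_i\rceil$.

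> **Algorithm 1.** Scheduled safe exploration.
>
> 1. Set $S=\{a_0\}$ and do $n_1$ experiments at $z_1=a_0$.
> 2. For $i=2,3,\dots$, until the list ends:
>    - (i) While $z_i$ does not pass (1), do $n_j$ further experiments at every $z_j$ with $j<i$ and $\|z_j-z_i\|<\lambda$.
>    - (ii) Add $\{a\in\mathcal A:\|a-z_i\|\le\eta\lambda\}$ to $S$.
>    - (iii) Do $n_i$ experiments at $z_i$.

For a free schedule, the first site is arbitrary, and steps (i) and (ii) are executed only at the appended sites. As in [4], the test statistics are running sums. Each experiment updates a number of them that is bounded independently of $n$, $\lambda$, and $\delta$.

**Lemma 3.** Algorithm 1 is $\delta$-correct, and it is safe when run on a schedule. If $g\ge\gamma$, then
$$\tau\le(1+3\varepsilon)n_0\sum_iw_i+\tau',$$
where $\tau'\ge0$ and $\mathbb E[\tau']=o(N_*)$, uniformly over such instances.

*Proof.* The list is deterministic. For a given $g$, consider the first tested site whose ball in step (ii) contains an unsafe parameter. An error requires this one site to pass, which has probability at most $\delta$ by Lemma 1(a). For a schedule, every site is in $S$ before it is sampled.

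For $\|x\|<1$, we have $(1-\eta-\|x\|)_+^2\ge k(x)-2\eta$. By (P1) or (P2), the $r$-th test of any site therefore has
$$V_n\ge r(1+3\varepsilon)(1-2\eta M)n_0\ge r(1+\varepsilon)n_0.$$
By Lemma 1(b), this test takes place and fails with probability at most $\delta^{r\varepsilon^2/8}$. The expected number of failures per site thus tends to zero. Each failure costs at most $M(2n_0+1)$ experiments, and rounding costs at most one experiment per site. There are $O(|\Omega|)$ sites and $n_0\to\infty$, so the expected excess is $o(n_0|\Omega|)=o(N_*)$. ∎

### D. Optimality

In this subsection, the lower bounds use $\mathcal N(0,\sigma^2)$ noise. For an alternative constraint $g'$ with law $\mathbb P'$, let
$$W_n:=\gamma^{-2}\sum_{t\le n}(g-g')^2(a_t),\qquad H_n:=\sigma^{-2}\sum_{t\le n}(g-g')(a_t)\,\omega_t .$$
The log-likelihood ratio of $g$ against $g'$ is $\Lambda_n=\ell W_n/n_0+H_n$. For a stopping time $T$ and an event $D\subseteq\{T<\infty\}$ determined at time $T$,
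$$\mathbb P'[D]=\mathbb E[e^{-\Lambda_T}\mathbf 1_D]. \tag{3}$$
We first show that any algorithm, whatever its estimator, only profits from the kernel mass outside its current safe set.

**Lemma 4.** For $g\equiv\gamma$, every $\delta$-correct algorithm with $\mathbb E[\tau]<\infty$ satisfies
$$\mathbb E\left[\sum_{t\le\tau}\frac1{\lambda^dI_d}\int_{\mathcal A\setminus S_t}k\Big(\frac{a-a_t}\lambda\Big)\,da\right]\ge N_*. \tag{4}$$

*Proof.* Fix $a\ne a_0$ and $0<\zeta\le L\|a-a_0\|$. Let $g':=\min\{\gamma,L\|\cdot-a\|-\zeta\}$ and $T:=\min\{n\ge0:a\in S_{n+1}\}\le\tau$. The function $g'$ satisfies Assumptions 1 and 3, and $g'(a)<0$. By (3), Jensen's inequality, and optional stopping,
$$\delta\ge\mathbb P'[T<\infty]\ge\exp(-\ell\,\mathbb E[W_T]/n_0).$$
Letting $\zeta\to0$, dominated convergence gives
$$\mathbb E\Big[\sum_{t\le\tau}\mathbf 1\{a\notin S_t\}\,k((a-a_t)/\lambda)\Big]\ge n_0.$$
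It remains to integrate over $a$. ∎

Each summand in (4) is at most $1$, so $N_{\rm free}\ge N_*$.

The lemma also gives the cost of smooth fronts. Suppose that $a_t$ lies in a ball of radius $\varrho\lambda$, with $\varrho\ge1$, whose intersection with $\mathcal A$ is contained in $S_t$. Let $\nu$ be a unit vector pointing from $a_t$ to its center. The ball contains all $a_t+\lambda x$ with $\|x\|\le1$ and $x\cdot\nu\ge1/(2\varrho)$. Hence, the summand is at most $1/2+I_{d-1}/(2\varrho I_d)$, where $I_0:=1$. If this applies, with $\varrho\to\infty$, to all but $o(N_*)$ experiments in expectation, then
$$\mathbb E[\tau]\ge(2-o(1))N_*\quad\text{in every dimension}. \tag{5}$$

Next, we show that every safe algorithm implicitly executes a plan in most blocks.

**Lemma 5.** Let $\eta\in(0,1/2)$ and $\lambda':=(1+3\eta)\lambda$. Let $B\subseteq\mathcal A\setminus\{a_0\}$ be a translate of $\lambda'Q$ on which $g\le\gamma$. For every safe $\delta$-correct algorithm, the following holds with probability at least $1-C(d,R,\eta)\,\delta^{\eta^2/4}$: either $\tau=\infty$, or at least
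$$(1-2\eta)(1+3\eta)^{-2}n_0\,m(R)$$
of the first $\tau$ experiments lie in the interior of $B$. Without safety, this holds with $(R-2)^d/I_d$ in place of $m(R)$.

*Proof.* Divide the core of $B$ into cells of diameter at most $\eta\lambda$. Their number depends only on $d$, $R$, and $\eta$. Fix a cell and a point $c$ in it, and let
$$g':=\min\{g,\ L\|\cdot-c\|-2\eta\gamma\}.$$
This function is $L$-Lipschitz and negative on the cell.

If $\|a-c\|\ge\lambda'$, the segment from $c$ to $a$ contains a point of $B$ at distance $\lambda'$ from $c$. Thus, $g(a)\le\gamma+L(\|a-c\|-\lambda')$, which gives $g'(a)=g(a)$. In particular, $g'=g$ outside the interior of $B$, and $g'(a_0)\ge0$. For $a\in B$ and any $x$ in the cell,
$$(g-g')^2(a)\le\gamma^2\Big(1+2\eta-\frac{\|a-c\|}\lambda\Big)_+^2\le\gamma^2(1+3\eta)^2\,k\Big(\frac{a-x}{\lambda'}\Big). \tag{6}$$

Let $T$ be the first $n\ge0$ for which $S_{n+1}$ meets the cell, and let
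$$D:=\{T<\infty,\ W_T<(1-2\eta)n_0\}.$$
Correctness gives $\mathbb P'[D]\le\delta$. On $D\cap\{H_T\le\eta\ell\}$, we have $\Lambda_T\le(1-\eta)\ell$, so this event has probability at most $\delta^\eta$ by (3). On the rest of $D$, the martingale $\exp(\eta H_n/2-\eta^2\ell W_n/(4n_0))$ reaches $e^{\eta^2\ell/4}$. Therefore, $\mathbb P[D]\le2\delta^{\eta^2/4}$.

Suppose that $\tau<\infty$ and that $D$ occurs for no cell. List the experiments in the interior of $B$ up to time $\tau$, rescale $B$ to $Q$, and give each experiment the weight $(1+3\eta)^2/((1-2\eta)n_0)$. Every cell has $T\le\tau$, so (6) yields (P2). If the algorithm is safe and $a_t$ lies in a cell, then this cell has $T\le t-1$, so (6) also yields (P1). The total weight is thus at least $m(R)$ with safety, and at least $(R-2)^d/I_d$ without. ∎

In dimension one, the covering problem can be solved exactly.

**Lemma 6.** If $d=1$, then $m(R)\ge3(R-4)$. In particular, $p_1\ge2$.

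*Proof.* Given a plan, call a core point *left-weak* if the sites strictly to its left contribute less than $1$ to it. Define *right-weak* analogously.

Suppose that $x$ is left-weak and $x'\ge x+2$ is right-weak. Let $z$ be the earliest site in $[x,x']$, or $z:=x$ if there is none. By (P1) or (P2), the sites outside $[x,x']$ contribute at least $1$ to $z$. But $z$ is at distance at least $1$ from one endpoint, so only one side contributes. That side contributes no more than it does at its own endpoint, a contradiction.

Let $c$ be the infimum of the left-weak points, or $c:=R-1$ if there are none. No point of $[1,c)$ is left-weak, and no point of $(c+2,R-1]$ is right-weak. Integrate these two statements and use $\int_0^1k=1/3$. The sites left of $c$ weigh at least $3(c-1)$, and those right of $c+2$ weigh at least $3(R-3-c)$. ∎

We can now identify the optimal number of experiments.

**Theorem 1.** Under Assumptions 1–3,
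$$N_{\rm free}=(1+o(1))N_*,\qquad N_{\rm safe}=(p_d+o(1))N_*.$$
Algorithm 1 approaches both constants arbitrarily closely. Moreover, $p_1=2$, and $p(R)\le p_d\le p(R)+C_d/R$ for $d\ge2$.

*Proof.* The first claim follows from Lemmas 2(c), 3, and 4.

For the second, take $g\equiv\gamma$ and a safe algorithm with $\tau<\infty$ almost surely. The set $\mathcal A\setminus\{a_0\}$ contains $(1-o(1))|\mathcal A|/(R\lambda')^d$ blocks with disjoint interiors. Lemma 5 gives
$$\mathbb E[\tau]\ge(1-o(1))(1-2\eta)(1+3\eta)^{-d-2}p(R)N_*.$$
As $\eta$ and $R$ are arbitrary, $\liminf N_{\rm safe}/N_*\ge p_d$.

For $d\ge2$, Lemmas 2(a) and 3 give $\limsup N_{\rm safe}/N_*\le p(R)+C_d/R\le p_d+C_d/R$ for every $R$. For $d=1$, Lemmas 2(b) and 3 give the upper bound $2$, which Lemma 6 matches. ∎

The same constant governs individual instances when the Lipschitz bound is conservative. In that case, the margin need not be known.

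**Corollary 1.** Fix $\sigma$, $\Gamma\ge1$, and $\varepsilon>0$, and let $L\to\infty$ and $\delta\to0$. For a $\Gamma$-Lipschitz function $g$ with $1/\Gamma\le g\le\Gamma$, put
$$N_*(g):=\frac{(d+1)(d+2)\,\sigma^2L^d\ell}{v_d}\int_{\mathcal A}g(a)^{-(d+2)}\,da .$$

(a) Under Gaussian noise, every safe $\delta$-correct algorithm, even one designed for $g$, has $\tau\ge(p_d-\varepsilon)N_*(g)$ with probability tending to one.

(b) One safe $\delta$-correct algorithm, which does not depend on $g$, has $\tau\le(p_d+\varepsilon)N_*(g)$ with probability tending to one for every such $g$.

Without safety, both statements hold with $1$ in place of $p_d$.

*Proof.* Take $\xi>0$ small in terms of $\varepsilon$ and $d$. A fixed grid cuts $\mathcal A$ into $r$ compact convex pieces of positive volume, on each of which every such $g$ varies by a factor of at most $1+\xi$.

For (a), apply Lemma 5 to the blocks in each piece, with $\gamma$ the maximum of $g$ on that piece. By Markov's inequality, the fraction of blocks in which its conclusion fails tends to zero in probability. Sum over the other blocks as in Theorem 1.

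For (b), order the pieces so that the first contains $a_0$ and each later one shares a point with an earlier one. These points serve as seeds. In each piece, do $\lceil\ell\rceil$ experiments at the seed, clip their mean to $[1/\Gamma,\Gamma]$, and divide it by $(1+\xi)^2$ to obtain $\gamma$. Then run Algorithm 1 on the piece with fresh data and error probability $\delta/r$. The combined algorithm is safe and $\delta$-correct.

With probability tending to one, $(1+\xi)^{-4}g\le\gamma\le g$ on every piece. The estimates in Lemmas 2 and 3 are uniform for $\gamma$ in a compact subset of $(0,\infty)$. Since $\ln(r/\delta)\sim\ell$ and $r\lceil\ell\rceil=o(N_*(g))$, the claim follows by summing over the pieces and applying Markov's inequality to $\tau'$. ∎

## IV. The price of safety

It remains to estimate $p_d$ for $d\ge2$. We first construct plans that beat the smooth front, and then show that some waste is unavoidable.

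### A. Growing sheets

Split $d=j+d'$ with $j,d'\ge1$, write $x=(y,z)\in\mathbb R^j\times\mathbb R^{d'}$, and define
$$\psi(z):=\frac1{I_j}\int_{\mathbb R^j}k(y,z)\,dy .$$
Then $\psi(0)=1$, $\int\psi=I_d/I_j$, and $\psi$ vanishes outside the unit ball.

**Lemma 7.** Suppose that a finite set $X\subset[0,R]^{d'}$ satisfies $\sum_{\zeta\in X}\psi(z-\zeta)\ge1/2$ for all $z\in[1,R-1]^{d'}$. Then
$$p(R)\le2\,\#X\,R^{-d'}\int\psi.$$

*Proof.* For each $\zeta\in X$, form a sheet of sites $(y,\zeta)$ with $y\in h\mathbb Z^j\cap[0,R]^j$, each of weight $2(1+\varepsilon)h^j/I_j$. Order each sheet by increasing $y_1$.

Let $h\to0$. At a core site, the contribution of the sites in its own sheet with smaller $y_1$ is a Riemann sum over a half-space, and it tends to $1+\varepsilon$. At any core point, the total contribution tends to $2(1+\varepsilon)\sum_\zeta\psi(z-\zeta)\ge1+\varepsilon$. Both limits are uniform, so we obtain a plan for small $h$. Its weight tends to $2(1+\varepsilon)R^j\,\#X/I_j$, and $\varepsilon>0$ is arbitrary. ∎

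For $d'=1$, let $J:=\int_0^\infty\psi=I_d/(2I_{d-1})$. Taking $X=h\mathbb Z\cap[0,R]$ and letting $R\to\infty$ gives
$$\min_{0\le s\le h/2}\big(\psi(s)+\psi(h-s)\big)\ge\tfrac12\quad\Longrightarrow\quad p_d\le4J/h. \tag{7}$$

**Lemma 8.** For every $d\ge2$, we have $p_d<2$.

*Proof.* Let $d'=1$. Marginals of log-concave functions are log-concave [16]. Hence, $\psi$ is log-concave, continuous, and nonincreasing on $[0,\infty)$. We show that $\psi(s)+\psi(2J-s)>1/2$ on $[0,J]$. By continuity, (7) then applies for some $h>2J$.

First, $\psi(J)\ge1/e$. Indeed, $\psi(J)=0$ would give $\int_0^\infty\psi<J$. If $\psi(J)=e^{-w}$ with $w>1$, a supporting line of $\ln\psi$ at $J$ has slope $-\beta\le-w/J$. This leads to the contradiction
$$J\le\int_0^\infty\min\{1,e^{-w-\beta(t-J)}\}\,dt=J-\frac{w-1}\beta .$$

Now suppose that $b:=\psi(s)$ and $b':=\psi(2J-s)$ satisfy $b+b'\le1/2$. Since $b\ge1/e$, we have $b'\le1/2-1/e<e^{-2}\le b/e$. Thus, $\Delta:=2(J-s)>0$, and log-concavity gives $\psi(2J-s+t)\le b'e^{-t/\Delta}$ for $t\ge0$. Splitting the integral at $s$ and $2J-s$ yields
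$$J<s+\Delta b+\Delta b'\le s+\Delta/2=J,$$
where the first inequality is strict because $\psi(s)<1$. This is again a contradiction. ∎

In high dimensions, thinner sheets do better. A typical point then receives small contributions from exponentially many sheets, so their sum is nearly constant.

**Lemma 9.** As $d\to\infty$, we have $p_d\le1+O(d\,(3/4)^{d/4})$.

*Proof.* Let $j:=\lceil d/3\rceil$. For $\|z\|<1$, the substitution $y=\sqrt{1-\|z\|^2}\,y'$ gives $k(y,z)\le k(y')$. Hence, $\psi(z)\le(1-\|z\|^2)^{j/2}$. It follows that
$$\int\psi^2\le\frac{v_{d+j}}{v_{2j}},\qquad\text{while}\qquad\int\psi=\frac{I_d}{I_j}\ge\frac{v_d}{9v_j}.$$
By Stirling's formula, $v_i=\Theta(i^{-1/2}(2\pi e/i)^{i/2})$. With $\beta:=j/d=1/3+O(1/d)$, we obtain
$$\frac{\int\psi^2}{\int\psi}=O\left(\Big[\frac{(4\beta)^\beta}{(1+\beta)^{1+\beta}}\Big]^{d/2}\right)\le q:=C\,(3/4)^{d/2}$$
for an absolute constant $C$. Set $\varepsilon:=2d\sqrt q$. For large $d$, we have $9\cdot2^{-d/2}\le\varepsilon\le1/4$.

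The function $\psi$ is Lipschitz with constant $2I_j^{-1}\int(1-\|y\|)_+\,dy=j+2$. For large $d$, we can therefore divide $[1,R-1]^{d'}$ into at most $R^{d'}e^{d^2}$ cubes, on each of which every translate of $\psi$ varies by at most $2^{-d}$. Put $\psi_-:=(\psi-2^{-d})_+$. If $z$ lies in the cube with center $c$, then $\psi(z-\zeta)\ge\psi_-(c-\zeta)$ for all $\zeta$.

A product of two unit balls lies in a ball of radius $\sqrt2$, so $v_jv_{d'}\le2^{d/2}v_d$. Consequently,
$$\int\psi_-\ge\int\psi-2^{-d}v_{d'}\ge(1-\varepsilon)\int\psi.$$

Draw a Poisson process of intensity $(1/2+2\varepsilon)/\int\psi$ on $[0,R]^{d'}$. For each center $c$, the sum $Y:=\sum_\zeta\psi_-(c-\zeta)$ over its points has mean at least $1/2+\varepsilon$. The Laplace functional of the process and the inequality $e^{-t}-1+t\le t^2/2$ for $t\ge0$ give $\mathbb E[e^{-s(Y-\mathbb EY)}]\le e^{s^2q/2}$ for $s\ge0$. Hence,
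$$\mathbb P[Y<1/2]\le e^{-\varepsilon^2/(2q)}=e^{-2d^2}.$$

Whenever $Y<1/2$, add the point $c$, which alone contributes at least $1-2^{-d}\ge1/2$ on its cube. The resulting set $X$ always satisfies the hypothesis of Lemma 7, and
$$\mathbb E[\#X]\le R^{d'}\left(\frac{1/2+2\varepsilon}{\int\psi}+e^{-d^2}\right).$$
Since $\int\psi\le v_{d'}<6$, we conclude that $p(R)\le1+4\varepsilon+12e^{-d^2}$ for every $R$. ∎

### B. Unavoidable waste

The kernel is symmetric. If each site receives one unit from earlier sites, then on average it also receives one unit from later sites. The sites thus end up covered twice. The next lemma spreads this excess over a set of positive volume.

**Lemma 10.** Let $d\ge2$ and $s:=1/(18\sqrt d)$. If $Y$ is uniform on the ball of radius $s$ around the origin, then $\mathbb E[k(x+Y)]\ge\frac34k(x)$ for all $x$.

*Proof.* Assume $r:=\|x\|<1$, and let $b:=1-r$. If $r\le1/2$, then $1-\|x+Y\|\ge b-s\ge7b/8$, and $(7/8)^2>3/4$.

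If $r>1/2$, then $\|x+Y\|\le r+U+s^2$, where $U:=x\cdot Y/r$ is symmetric with variance $s^2/(d+2)$. Hence, $k(x+Y)\ge(b-s^2-U)_+^2$. For $b\ge8s^2$, Jensen's inequality gives the lower bound $(7b/8)^2$. For $b<8s^2$, the triangle inequality in $L^2$ gives
$$\mathbb E[(b-s^2-U)_+^2]^{1/2}\ge\frac{s}{\sqrt{2(d+2)}}-s^2\ge8s^2>b,$$
which proves the claim. ∎

**Lemma 11.** For $d\ge2$, we have $p_d\ge1+s^d/5$, with $s$ as in Lemma 10.

*Proof.* Let $\varepsilon:=p_d-1\ge0$. In this proof, $o(1)$ refers to $R\to\infty$. Take a plan of total weight $\bar w\le(1+\varepsilon)R^d/I_d+1$, and let $u:=\sum_iw_ik(\cdot-x_i)$. By (P2),
$$E:=\int(u-1)_+\le I_d\bar w-(R-2)^d\le(\varepsilon+o(1))R^d.$$

Call a site *heavy* if the ball of radius $1/4$ around it carries weight more than $8$. Then $u\ge2$ on that ball. Choose a maximal disjoint family of such balls. Their total volume is at most $E$, and their tenfold dilates contain all points within distance $2$ of a heavy site. These points thus have volume at most $10^dE$.

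Let $G$ index the sites that are not heavy. Let $G'\subseteq G$ index the core sites with no heavy site within distance $1$, and let $w'$ be their total weight. At a point of $[2,R-2]^d$ farther than $2$ from all heavy sites, only sites in $G'$ contribute to $u$. Integrating (P2) over these points gives
$$I_dw'\ge(R-4)^d-10^dE. \tag{8}$$
By the symmetry of $k$ and (P1),
$$\sum_{i\in G}w_iu(x_i)\ge\sum_{i,j\in G}w_iw_jk(x_i-x_j)\ge2\sum_{i\in G'}w_i\sum_{j<i}w_jk(x_i-x_j)\ge2w'.$$

Since $2s\le1/4$, the sites of $G$ in any ball of radius $s$ weigh at most $8$. Together with Lemma 10, this gives
$$8E\ge\sum_{i\in G}w_i\int_{\|x-x_i\|\le s}(u(x)-1)\,dx\ge v_ds^d\big(\tfrac32w'-\bar w\big).$$
Insert (8), divide by $R^d$, and let $R\to\infty$:
$$8\varepsilon\ge\frac{v_d}{I_d}\,s^d\Big(\tfrac32(1-10^d\varepsilon)-1-\varepsilon\Big).$$
If $\varepsilon\le10^{-d}/8$, the bracket exceeds $0.3$, and $v_d/I_d\ge6$ yields $\varepsilon\ge s^d/5$. Otherwise, $\varepsilon>10^{-d}/8>s^d/5$. ∎

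Combining these results answers the question from the introduction.

**Theorem 2.** Under Assumptions 1–3, $N_{\rm safe}/N_{\rm free}\to p_d$. We have $p_1=2$. For all $d\ge2$, we have $p_d<2$ and, with an absolute constant $C$,
$$\tfrac15(18\sqrt d)^{-d}\le p_d-1\le C\,d\,(3/4)^{d/4}.$$

*Proof.* This follows from Theorem 1 and Lemmas 8, 9, and 11. ∎

## V. Numerical examples

The gain over a smooth front is already substantial for $d=2$, the dimension of the robot experiment in [1]. We evaluate (7) in closed form.

For $d=2$, the sheets are parallel lines and $J=\pi/8$. With $T:=\sqrt{1-s^2}$, integration gives
$$\psi(s)=(1+2s^2)T-3s^2\operatorname{artanh}T,\qquad \psi''(s)=6(2T-\operatorname{artanh}T).$$
The last expression is concave in $T$, zero at $s=1$, and positive at $s=0.3$. Thus, $\psi$ is convex on $[0.3,1]$. Moreover, $\psi(0.3)>0.61$ and $\psi(0.545)>0.252$. The condition in (7) therefore holds for $h=1.09$, by monotonicity when $s\le0.3$ and by convexity otherwise. This gives $p_2\le\pi/2.18<1.45$.

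For $d=3$, the sheets are parallel planes, $J=2/5$, and $\psi(s)=(1-s)^3(1+3s)$. This function is convex on $[1/3,1]$, with $\psi(1/3)=16/27$ and $\psi(0.54)>0.255$. The same argument with $h=1.08$ gives $p_3<1.49$.

| Dimension | Smooth front, by (5) | Optimal price $p_d$ |
|---|---|---|
| $1$ | $\ge2$ | $2$ |
| $2$ | $\ge2$ | $<1.45$ |
| $3$ | $\ge2$ | $<1.49$ |
| $d\to\infty$ | $\ge2$ | $1+\exp(-d^{1+o(1)})$ |

In two and three dimensions, sweeping sheets slightly more than one bandwidth apart thus saves over a quarter of the experiments asymptotically.

## VI. Conclusions

Experimenting only at certified parameters doubles the cost of exploration on a line, costs strictly less in every higher dimension, and becomes almost free as the dimension grows. When Lipschitz continuity is the only prior knowledge, the Nadaraya-Watson estimator suffices to reach this limit, provided that the experiments are placed and ordered well.

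The results are asymptotic for fixed $d$. They do not remove the curse of dimensionality in $N_*$ itself, and the lower-order terms may be large. They also concern regions on which the constraint has a positive margin, so the cost of locating the boundary of the safe region is not covered. The exact value of $p_2$ remains open, as does the factor $\ln d$ between the two exponents in Theorem 2.
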